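# MONOTONICITY PATTERNS AND THE EXACT NUMBER OF SCENARIOS IN NEARLY CONVEX ROBUST OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust optimization problems whose data are nearly convex in the decision and upper semicontinuous on compact uncertainty sets, under a Slater condition. The monotonicity pattern of such a problem records in which variables each function may increase or decrease. For every pattern, we determine the least number of scenarios of each function that suffices, for all problems with this pattern, to reproduce the robust value and to certify optimality. Boundary points of the domains are included, and neither Lipschitz continuity nor concavity in the uncertain parameter is assumed. One scenario per function always suffices if and only if the pattern contains no lasso, that is, no alternating path from the objective that ends in a cycle. This can be tested in polynomial time, whereas the same question for any fixed number $k\ge2$ of scenarios is coNP-complete. For feasible problems with finite uncertainty sets and no convexity assumption, the exact number is always $0$, $1$ or $\infty$.

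**Keywords.** Near convexity; Optimality conditions; Robust optimization; Sign patterns; Worst-case scenarios.

**2020 MSC.** 90C17, 90C34, 90C46, 15B35.

## 1. INTRODUCTION

A robust decision has to be feasible in every scenario and is judged by its worst cost [2]. Although there may be infinitely many scenarios, a few of them usually determine the optimal value. Their number is the size of a certificate of optimality, and it governs the sample size of randomized methods [9, 26]. The most important case is that of a single scenario. The robust value is then the value of one nominal problem, and postponing decisions until the data are known does not improve the worst-case cost.

For convex problems in $n$ variables, Helly's theorem leads under standard assumptions to a total of at most $n+1$ scenarios [4, 6, 20]. One scenario per function suffices, under regularity conditions, if the uncertainty sets are convex and the data are concave in the parameter. This is the principle "primal worst equals dual best" of Beck and Ben-Tal [1]. It underlies the optimality conditions in [17] and the equivalence of static and adjustable problems in [3, 21]. For an individual constraint system, Jeyakumar and Li [18] characterized robust strong duality by the closedness and convexity of a cone built from conjugate functions. One scenario also suffices in some models without any concavity, such as Leontief substitution systems [28] and worst-case policy evaluation in robust dynamic programming [16]. There the reason is monotonicity in the decision variables.

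Nearly convex functions may fail to be convex on the relative boundaries of their domains; see [22, 23, 27]. Quan, An and Tammer [24] studied robust problems with such data at points where the objective is locally Lipschitz. Their Theorem 4.2 states a multiplier rule with one scenario per constraint, for arbitrary compact uncertainty sets and without concavity. Example 4.1 below shows that an additional hypothesis is needed. This raises the following question: *which structure in the decision variables makes such a rule valid for every form of uncertainty, and how many scenarios are needed otherwise?*

We answer this question when the structure is a monotonicity pattern. Under assumptions (H1) and (H2) of Section 2, the scenarios that determine the value can be placed on the vertices of a tree whose edges are distinct variables, and every such tree is needed for some linear problem (Theorem 3.1). This gives necessary and sufficient optimality conditions with the least possible number of scenarios, also at boundary points (Theorem 3.2). It also identifies all patterns for which one scenario always suffices, both for constraint-wise uncertainty (Theorem 4.1) and for shared parameters (Theorem 4.2). In the constraint-wise case, these patterns can be recognized in polynomial time (Theorem 4.3).

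Deducing properties of a system from signs alone is the theme of qualitative matrix theory [8], which has been applied to linear and integer programming in [15, 19]. To our knowledge, the scenario numbers of a pattern have not been determined before.

Section 2 constructs finite dual certificates for nearly convex data. Section 3 contains the tree theorem and the optimality conditions. Section 4 treats the case of one scenario. Section 5 determines what happens without near convexity, and Section 6 concludes.

We write $\operatorname{ri}$, $\operatorname{aff}$ and $\operatorname{co}$ for the relative interior, the affine hull and the convex hull. The indicator function of a set $D$ is $\delta_D$, the conjugate of $\varphi$ is $\varphi^*$, and $e_1,e_2,\dots$ are the standard unit vectors.

## 2. FINITE CERTIFICATES FOR NEARLY CONVEX ROBUST PROBLEMS

A set is *nearly convex* if it contains a convex set and is contained in the closure of that set. A function is *nearly convex* if its epigraph is. For $\bar x\in\operatorname{dom}\varphi$ and $\bar x\in D$, respectively, put
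$$\partial\varphi(\bar x):=\{y\mid \langle y,x-\bar x\rangle\le\varphi(x)-\varphi(\bar x)\ \ \forall x\in\mathbb R^n\},\qquad N(\bar x;D):=\partial\delta_D(\bar x).$$
We use the following standard facts; cf. [22, 23].

**Proposition 2.1.** *Let $\varphi$ be proper and nearly convex, and let $\bar\varphi\le\varphi$ be its lower semicontinuous hull. Then $\bar\varphi$ is proper and convex. The domains of $\varphi$ and $\bar\varphi$ have the same affine hull and the same relative interior, and $\varphi=\bar\varphi$ on this relative interior.*

*Proof.* Let $E$ be convex with $E\subseteq\operatorname{epi}\varphi\subseteq\overline E$. Then $\operatorname{epi}\bar\varphi=\overline E$, and both domains lie between the projection of $E$ and its closure. If $x\in\operatorname{ri}\operatorname{dom}\bar\varphi$ and $\alpha>\bar\varphi(x)$, then $(x,\alpha)\in\operatorname{ri}\overline E\subseteq E$ by [25, Lemma 7.3 and Theorem 6.3]. Thus $\bar\varphi(x)=\varphi(x)\in\mathbb R$, and $\bar\varphi$ is proper by [25, Theorem 7.2]. □

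Let $U_0,\dots,U_m$ be nonempty compact metric spaces, and let $f_i:\mathbb R^n\times U_i\to(-\infty,\infty]$. Consider the strictly robust problem
$$\min\ F(x):=\sup_{\xi\in U_0}f_0(x,\xi)\quad\text{subject to}\quad f_i(x,\xi)\le0\quad(\xi\in U_i,\ i=1,\dots,m).\tag{RP}$$
Its optimal value, an infimum, is denoted by $v$. We call (RP) *admissible* if the following conditions hold.

**(H1)** Each $f_i(\cdot,\xi)$ is proper and nearly convex, and $f_i(x,\cdot)$ is upper semicontinuous for every $x\in\mathbb R^n$.

**(H2)** There is a point $x^\circ$ which belongs to $\operatorname{ri}\operatorname{dom}f_i(\cdot,\xi)$ for all $i\ge0$ and $\xi\in U_i$, and which satisfies $f_i(x^\circ,\xi)<0$ for all $i\ge1$ and $\xi\in U_i$.

These conditions imply $v\le F(x^\circ)<\infty$. We call (RP) *finite linear* if all $U_i$ are finite and all $f_i(\cdot,\xi)$ are affine.

A *selection* is a family $V=(V_0,\dots,V_m)$ with $V_i\subseteq U_i$ and $V_0\ne\emptyset$. Replacing each $U_i$ by $V_i$ gives a problem with value $\operatorname{val}(V)\le v$.

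**Definition 2.1.** A *certificate* is a finite family $(i(s),\xi_s,\lambda_s,y_s,\beta_s)_{s\in S}$, with $i(s)\in\{0,\dots,m\}$, $\xi_s\in U_{i(s)}$, $\lambda_s\ge0$, $y_s\in\mathbb R^n$ and $\beta_s\in\mathbb R$, such that
$$\langle y_s,x\rangle+\beta_s\le\lambda_sf_{i(s)}(x,\xi_s)\quad\text{for all }x\in\operatorname{dom}f_{i(s)}(\cdot,\xi_s),\tag{2.1}$$
$$\sum_{s}y_s=0,\qquad\sum_{i(s)=0}\lambda_s=1.\tag{2.2}$$
Its *value* is $\sum_s\beta_s$. It is *reduced* if the family $(y_s)_{s\in S}$ has rank $|S|-1$.

If a selection $V$ contains the scenarios of a certificate, then summing (2.1) gives
$$\sum_s\beta_s\le\operatorname{val}(V)\le v.\tag{2.3}$$

The next lemma is a known Helly-type argument [4, 6]. We prove it in the form needed here.

**Lemma 2.1.** *Let $Z$ be a compact metric space and $L\subseteq\mathbb R^n$ a nonempty affine set. Let $C_t$, $t\in Z$, be convex subsets of $L$ that are open in $L$, and suppose that $\{t\mid x\in C_t\}$ is open for every $x\in L$. If $\bigcap_{t\in Z}C_t=\emptyset$, then some finite subfamily has empty intersection.*

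*Proof.* We may assume that all $C_t$ are nonempty. Fix a norm on the space of affine functions on $L$. Let $A$ consist of the affine functions of norm one that are nonnegative on some $C_t$. Such a function is positive on that $C_t$, since $C_t$ is open.

The set $A$ is compact. Indeed, let $a_k\to a$, where $a_k\ge0$ on $C_{t_k}$, and assume that $t_k\to t$. Every $x\in C_t$ belongs to $C_{t_k}$ for large $k$, so $a\ge0$ on $C_t$.

Suppose that $0\notin\operatorname{co}A$. Then some linear functional is positive on $A$. Since $A$ contains a positive constant, this functional is a positive multiple of the evaluation at some $x\in L$. Thus $a(x)>0$ for all $a\in A$. By separation, $x$ belongs to every $C_t$, a contradiction. Hence a convex combination of finitely many members of $A$ vanishes identically, and the corresponding sets $C_t$ have no common point. □

**Theorem 2.1.** *Every admissible problem with $v>-\infty$ has a reduced certificate of value $v$.*

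*Proof.* Let $Z$ be the disjoint union of the spaces $U_i$. For $t=(i,\xi)\in Z$, put $g_t:=f_i(\cdot,\xi)$ if $i\ge1$, and $g_t:=f_0(\cdot,\xi)-v$ if $i=0$. Define
$$L:=\bigcap_{t\in Z}\operatorname{aff}\operatorname{dom}g_t,\qquad C_t:=\{x\in L\cap\operatorname{ri}\operatorname{dom}g_t\mid g_t(x)<0\}.$$
By Proposition 2.1, each $C_t$ is convex and open in $L$. These sets have no common point, because the supremum defining $F$ is attained.

Let $x\in C_t$. Choose a simplex with vertices in $C_t$ that contains $x$ in its interior relative to $L$. For $t'$ near $t$, the function $g_{t'}$ is negative at the vertices by (H1). Hence $\bar g_{t'}<0$ on the simplex. The simplex contains $x+\eta(x-x^\circ)$ for some $\eta>0$, so $x\in\operatorname{ri}\operatorname{dom}\bar g_{t'}$ by (H2) and [25, Theorem 6.1]. Proposition 2.1 gives $x\in C_{t'}$.

By Lemma 2.1, there is a finite set $J\subseteq Z$ with $\bigcap_{t\in J}C_t=\emptyset$. Adding finitely many indices, we may also assume that $L=\bigcap_{t\in J}\operatorname{aff}\operatorname{dom}g_t$. The system $\bar g_t(x)<0$, $t\in J$, has no solution. Indeed, a solution $x$ would lie in $L$, and $(1-\eta)x+\eta x^\circ$ would belong to $\bigcap_{t\in J}C_t$ for small $\eta>0$.

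By the convex theorem of the alternative [25, Theorem 21.1], there are $\lambda_t\ge0$, not all zero, such that
$$\sum_{t\in J}\lambda_t\bar g_t\ge0\quad\text{on }\bigcap_{t\in J}\operatorname{dom}\bar g_t.$$
Evaluation at $x^\circ$ shows that the multipliers belonging to $U_0$ have a positive sum. We normalize this sum to one.

Let $\psi_t$ equal $\lambda_t\bar g_t$ on $\operatorname{dom}\bar g_t$ and $\infty$ elsewhere. The relative interiors of the domains of these proper convex functions contain $x^\circ$. By the formula for the conjugate of a sum [25, Theorem 16.4], there are vectors $y_t$ with $\sum_ty_t=0$ and $\sum_t\psi_t^*(y_t)\le0$. Put $\beta_t:=\lambda_tv-\psi_t^*(y_t)$ for the indices belonging to $U_0$, and $\beta_t:=-\psi_t^*(y_t)$ otherwise. This is a certificate of value at least $v$, hence of value $v$ by (2.3).

Finally, consider the linear program
$$\max\sum_t\tau_t\beta_t\quad\text{subject to}\quad\tau\ge0,\quad\sum_t\tau_ty_t=0,\quad\sum_{i(t)=0}\tau_t\lambda_t=1.$$
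Each feasible $\tau$ gives a certificate: multiply $(\lambda_t,y_t,\beta_t)$ by $\tau_t$ and discard the terms with $\tau_t=0$. The optimal value is therefore $v$. Take an optimal basic solution, with support $S$. The corresponding columns of the equality constraints are linearly independent. Deleting the last equation lowers their rank by at most one, and $\sum_{t\in S}\tau_ty_t=0$. Hence $(\tau_ty_t)_{t\in S}$ has rank $|S|-1$. □

## 3. OPTIMALITY CONDITIONS WITH THE LEAST NUMBER OF SCENARIOS

**Definition 3.1.** A *pattern* is an array $\Sigma=(\sigma_{ij})$ of sets $\sigma_{ij}\subseteq\{+,-\}$, with rows $i=0,\dots,m$ and columns $j=1,\dots,n$. Problem (RP) *has pattern* $\Sigma$ if, for all $i$, $j$ and $\xi\in U_i$, the function $f_i(\cdot,\xi)$ is

- nondecreasing in $x_j$ whenever $-\notin\sigma_{ij}$;
- nonincreasing in $x_j$ whenever $+\notin\sigma_{ij}$.

Thus $\sigma_{ij}=\emptyset$ means that $f_i$ does not depend on $x_j$, while $\sigma_{ij}=\{+,-\}$ imposes nothing. A pattern places no restriction on the dependence on $\xi$.

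**Definition 3.2.** A *$\Sigma$-tree* is a finite tree $T$, possibly a single vertex, with the following labels.

(i) Each vertex $s$ is labeled by a row $i(s)$, and at least one vertex has label $0$. Vertex labels may repeat.

(ii) The edges are labeled by pairwise distinct columns.

(iii) An edge with label $j$ has a *positive end* $s$ and a *negative end* $s'$, with $+\in\sigma_{i(s)j}$ and $-\in\sigma_{i(s')j}$.

Let $c_i(T)$ be the number of vertices with label $i$, and put
$$h_i(\Sigma):=\max\{c_i(T)\mid T\text{ is a }\Sigma\text{-tree}\}.$$

A $\Sigma$-tree has at most $n+1$ vertices. Rooting it at a vertex with label $0$ shows that, for $i\ge1$, the number $h_i(\Sigma)$ is at most the number of nonempty entries of row $i$.

**Lemma 3.1.** *Let $y_1,\dots,y_N\in\mathbb R^n$ have sum zero and rank $N-1$. Then there is a tree on $\{1,\dots,N\}$ whose edges carry distinct labels from $\{1,\dots,n\}$, such that an edge with label $j$ has ends $s,s'$ with $y_{sj}>0>y_{s'j}$.*

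*Proof.* The vectors $z^j:=(y_{1j},\dots,y_{Nj})$ span the space $H:=\{z\in\mathbb R^N\mid\sum_sz_s=0\}$. Choose $N-1$ of them forming a basis. For each chosen vector $z$, put $\rho:=\sum_{z_s>0}z_s>0$. Then
$$z=\frac1\rho\sum_{z_s>0>z_{s'}}z_s|z_{s'}|\,(e_s-e_{s'}).$$
At least one of the vectors $e_s-e_{s'}$ in this sum lies outside the span of the other basis vectors, so it can replace $z$ in the basis. Make these replacements one after another. When $z^j$ is replaced by $e_s-e_{s'}$, draw the edge $ss'$ with label $j$. The resulting $N-1$ edge vectors are linearly independent. Hence the edges contain no cycle and form a spanning tree. □

The following theorem is the main result of this section.

**Theorem 3.1.** *Let $\Sigma$ be a pattern.*

(i) *For every admissible problem with pattern $\Sigma$, there are a $\Sigma$-tree $T$ and a selection $V$ such that $\operatorname{val}(V)=v$ and $|V_i|\le c_i(T)$ for all $i$. If $v>-\infty$, there is a certificate of value $v$ indexed by the vertices of $T$, with the same labels $i(s)$.*

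(ii) *For every $\Sigma$-tree $T$, there is an admissible finite linear problem with pattern $\Sigma$ and optimal solution $0$ for which $\operatorname{val}(V)=v$ implies $|V_i|\ge c_i(T)$ for all $i$.*

*Consequently, given integers $k_0,\dots,k_m$, every admissible problem with pattern $\Sigma$ has a selection with $\operatorname{val}(V)=v$ and $|V_i|\le k_i$ for all $i$ if and only if $k_i\ge h_i(\Sigma)$ for all $i$.*

*Proof.* (i) If $v=-\infty$, take the one-vertex tree and any one scenario in $U_0$. Otherwise, take the reduced certificate of Theorem 2.1.

Suppose that $-\notin\sigma_{i(s)j}$. Then $f_{i(s)}(x^\circ-\tau e_j,\xi_s)$ is bounded above for $\tau\ge0$, and (2.1) forces $y_{sj}\ge0$. Similarly, $+\notin\sigma_{i(s)j}$ forces $y_{sj}\le0$. Thus the sign of every nonzero $y_{sj}$ belongs to $\sigma_{i(s)j}$. By (2.2), some $s$ has $i(s)=0$. Therefore the tree given by Lemma 3.1 is a $\Sigma$-tree. Put $V_i:=\{\xi_s\mid i(s)=i\}$ and apply (2.3).

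(ii) For a vertex $s$, let $y_{sj}=1$ if $s$ is the positive end of the edge with label $j$, let $y_{sj}=-1$ if it is the negative end, and let $y_{sj}=0$ otherwise. Since $T$ is a tree with distinct edge labels,
$$\big\{(\langle y_s,x\rangle)_s\mid x\in\mathbb R^n\big\}=\Big\{z\ \Big|\ \sum_sz_s=0\Big\}.\tag{3.1}$$
Define
$$U_i:=\{s\mid i(s)=i\}\cup\{*\},\qquad f_i(x,s):=\langle y_s,x\rangle,\qquad f_i(x,*):=-1.$$
This problem has pattern $\Sigma$. By (3.1), for each vertex $s$ there is a point $x^s$ with $\langle y_t,x^s\rangle=-1$ for all $t\ne s$. If $i(s)=0$, this point satisfies (H2).

Every feasible $x$ satisfies $\sum_{i(s)=0}\langle y_s,x\rangle\ge0$, so $F(x)\ge0$. Hence $0$ is optimal and $v=0$. If a selection $V$ omits a vertex $s$, the point $x^s$ shows that $\operatorname{val}(V)\le-1$. □

To state the optimality conditions, put
$$\lambda\circ\partial\varphi(\bar x):=\begin{cases}\lambda\,\partial\varphi(\bar x)&\text{if }\lambda>0,\\ N(\bar x;\operatorname{dom}\varphi)&\text{if }\lambda=0.\end{cases}$$
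The second set is $\{0\}$ at interior points of the domain.

**Theorem 3.2.** *Let (RP) be admissible with pattern $\Sigma$, and let $\bar x$ be feasible with $F(\bar x)<\infty$. Then $\bar x$ is optimal if and only if there are a $\Sigma$-tree and, for each of its vertices $s$, a scenario $\xi_s\in U_{i(s)}$ and a number $\lambda_s\ge0$ such that*
$$0\in\sum_s\lambda_s\circ\partial_xf_{i(s)}(\bar x,\xi_s),\qquad\sum_{i(s)=0}\lambda_s=1,\tag{3.2}$$
$$\lambda_s\big(f_0(\bar x,\xi_s)-F(\bar x)\big)=0\ \text{ if }i(s)=0,\qquad\lambda_sf_{i(s)}(\bar x,\xi_s)=0\ \text{ if }i(s)\ge1.\tag{3.3}$$
*In particular, at most $h_i(\Sigma)$ scenarios of $f_i$ occur. None of these bounds can be lowered over the class of admissible problems with pattern $\Sigma$.*

*Proof.* Let $\bar x$ be optimal, and take the certificate of Theorem 3.1(i). Then
$$v=\sum_s\big(\langle y_s,\bar x\rangle+\beta_s\big)\le\sum_s\lambda_sf_{i(s)}(\bar x,\xi_s)\le F(\bar x)=v.$$
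Equality in the second inequality gives (3.3). Equality in the first shows that each inequality (2.1) is tight at $\bar x$. Hence $y_s\in\lambda_s\circ\partial_xf_{i(s)}(\bar x,\xi_s)$, which gives (3.2).

Conversely, let any finite family satisfy (3.2) and (3.3), and let $y_s$ be summands realizing (3.2). The numbers $\beta_s:=\lambda_sf_{i(s)}(\bar x,\xi_s)-\langle y_s,\bar x\rangle$ define a certificate of value $F(\bar x)$. By (2.3), $\bar x$ is optimal and the selection formed by the $\xi_s$ has value $v$. The last assertion now follows from Theorem 3.1(ii). □

**Remark 3.1.** Let $m=0$ and assume (H1) and (H2). Applying Theorem 3.2 to linear perturbations of $f_0$, with all entries of the pattern equal to $\{+,-\}$, gives
$$\partial F(\bar x)=\operatorname{co}\bigcup_{\xi:\,f_0(\bar x,\xi)=F(\bar x)}\partial_xf_0(\bar x,\xi)+\operatorname{co}\bigcup_{\xi\in U_0}N\big(\bar x;\operatorname{dom}f_0(\cdot,\xi)\big)$$
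at every $\bar x\in\operatorname{dom}F$. This is a boundary counterpart of [24, Theorem 2.1]. For related formulas in the convex case, see [10, 11].

The symmetry argument of Calafiore and Campi [9] turns Theorem 3.1 into a sampling bound. The number $h_i(\Sigma)$ takes the place of the dimension in [9] and of the support rank in [26].

**Corollary 3.1.** *Let (RP) be admissible with pattern $\Sigma$, and fix $i\ge1$. Let $\xi^1,\dots,\xi^{N+1}$ be independent and identically distributed in $U_i$. Suppose that, for $K=N$ and $K=N+1$, the problem with $U_i$ replaced by $\{\xi^1,\dots,\xi^K\}$ almost surely has a unique solution $x_K$, and that the event below is measurable. Then*
$$\mathbb P\{f_i(x_N,\xi^{N+1})>0\}\le\frac{h_i(\Sigma)}{N+1}.$$

*Proof.* Call a sample *decisive* if its constraint is violated by the solution computed from the other $N$ samples. By uniqueness, deleting a decisive sample strictly lowers the optimal value. Theorem 3.1(i), applied to the problem with $N+1$ samples, shows that at most $h_i(\Sigma)$ samples are decisive. All samples are decisive with the same probability. □

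## 4. PROBLEMS WITH A SINGLE WORST-CASE SCENARIO

For $\xi=(\xi_0,\dots,\xi_m)\in U_0\times\dots\times U_m$, consider the nominal value
$$\operatorname{val}(\xi):=\inf\{f_0(x,\xi_0)\mid f_i(x,\xi_i)\le0,\ i=1,\dots,m\}.$$

**Definition 4.1.** A *trail* in $\Sigma$ is a sequence $i_0,j_1,i_1,\dots,j_r,i_r$, $r\ge0$, of rows $i_t$ and pairwise distinct columns $j_t$, together with signs $\varepsilon_t$ such that
$$\varepsilon_t\in\sigma_{i_{t-1}j_t},\qquad-\varepsilon_t\in\sigma_{i_tj_t}\qquad(t=1,\dots,r).\tag{4.1}$$
A trail is called

- a *path* if its rows are distinct;
- a *cycle* if $r\ge1$, the rows $i_0,\dots,i_{r-1}$ are distinct, and $i_r=i_0$;
- a *lasso* if $r\ge1$, $i_0=0$, the rows $i_0,\dots,i_{r-1}$ are distinct, and $i_r$ is one of them.

Note that an entry $\sigma_{ij}=\{+,-\}$ gives the cycle $i,j,i$.

**Theorem 4.1.** *For a pattern $\Sigma$, the following statements are equivalent.*

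(a) *$\Sigma$ contains no lasso.*

(b) *$h_i(\Sigma)\le1$ for all $i$.*

(c) *Every admissible problem with pattern $\Sigma$ satisfies $v=\max_\xi\operatorname{val}(\xi)$, the maximum being attained.*

(d) *In every admissible problem with pattern $\Sigma$, a feasible point $\bar x$ with $F(\bar x)<\infty$ is optimal if and only if there are $\xi_i\in U_i$ and $\lambda_1,\dots,\lambda_m\ge0$ such that $f_0(\bar x,\xi_0)=F(\bar x)$ and*
$$0\in\partial_xf_0(\bar x,\xi_0)+\sum_{i=1}^m\lambda_i\circ\partial_xf_i(\bar x,\xi_i),\qquad\lambda_if_i(\bar x,\xi_i)=0\quad(i=1,\dots,m).\tag{4.2}$$

*If $\Sigma$ contains a lasso, then (c) and (d) already fail for a finite linear problem.*

*Proof.* A lasso defines a $\Sigma$-tree on $r+1$ consecutively joined vertices, two of which have the same label. Hence (b) implies (a).

Conversely, suppose that some $\Sigma$-tree has a repeated label. Start from a vertex $o$ with label $0$, and add adjacent vertices one at a time until a label is repeated for the first time. The last vertex $s'$ is a leaf of the resulting subtree. It has the same label as an earlier vertex $s$, and there is no other repetition. Let $w$ be the last common vertex of the routes from $o$ to $s$ and from $o$ to $s'$. Read the labels along the route from $o$ to $s'$, and continue along the route from $s$ back to $w$. No edge is used twice, and the only repeated row is $i(w)$ at the end. This is a lasso, so (a) implies (b).

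Under (b), statements (c) and (d) follow from Theorems 3.1(i) and 3.2. For a row absent from the tree, choose any scenario and put $\lambda_i=0$.

If (b) fails, apply Theorem 3.1(ii) to a tree with a repeated label. In the resulting problem, $\operatorname{val}(\xi)<v$ for all $\xi$, so (c) fails. The conditions in (d) at the solution $0$ would give $\operatorname{val}(\xi)=v$, as in the proof of Theorem 3.2. Hence (d) fails as well. □

Statement (c) says that a decision maker who observes all the data in advance has the same worst-case cost as one who observes nothing. For patterns without lassos, adjustability therefore has no worst-case value, even for discrete uncertainty sets.

The next sufficient condition uses the weights that describe q-Horn formulas in satisfiability theory [5]; see also [19].

**Corollary 4.1.** *Suppose that, for some $\alpha\in[0,1]^n$, the numbers*
$$w_i:=\sum_{j:\,+\in\sigma_{ij}}\alpha_j+\sum_{j:\,-\in\sigma_{ij}}(1-\alpha_j)$$
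*satisfy $w_0<1$ and $w_i\le1$ for $i\ge1$. Then statements (a)–(d) of Theorem 4.1 hold.*

*Proof.* Let a $\Sigma$-tree have $N$ vertices, and let $I$ be the set of its vertex labels. For an edge with label $j$, charge $\alpha_j$ to the label of its positive end and $1-\alpha_j$ to the label of its negative end. Since edge labels are distinct, row $i$ is charged at most $w_i$. As $0\in I$, we get $N-1\le\sum_{i\in I}w_i<|I|$. Hence $N=|I|$. □

The choice $\alpha=0$ covers a nondecreasing objective with constraints that are each nondecreasing in all variables but one. This is the pattern of the Leontief and policy evaluation models. The choice $\alpha_j=1/2$ for all $j$ covers the minimization of one variable under constraints that each involve two variables and are monotone in both, in arbitrary fixed directions.

**Remark 4.1.** Monotonicity can be combined with concavity. Suppose that $U_i$ is a convex subset of a Euclidean space and that $f_i$ is real-valued and concave in $\xi$. By Jensen's inequality, all terms of a certificate with label $i$ can be merged into one: add their $(\lambda_s,y_s,\beta_s)$ and take the $\lambda$-weighted mean of their scenarios, or any scenario if all weights vanish. Thus $v=\max_\xi\operatorname{val}(\xi)$ holds for an admissible problem as soon as $h_i(\Sigma)\le1$ for the remaining rows.

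We next allow several functions to share a parameter. Fix sets $D_0,\dots,D_m\subseteq\{1,\dots,p\}$. A problem has *dependence sets* $(D_i)$ if $U_i=\prod_{l\in D_i}W_l$ for some nonempty compact metric spaces $W_1,\dots,W_p$. The empty product is a single point, so $D_i=\emptyset$ describes a function without uncertainty. Each $\omega\in W_1\times\dots\times W_p$ determines one scenario for every function, and hence a nominal value $\operatorname{val}(\omega)$.

**Theorem 4.2.** *The equality $v=\max_\omega\operatorname{val}(\omega)$ holds for all admissible problems with pattern $\Sigma$ and dependence sets $(D_i)$ if and only if $D_{i(s)}\cap D_{i(s')}=\emptyset$ for any two distinct vertices $s,s'$ of any $\Sigma$-tree.*

*Proof.* Suppose that the condition holds. We may assume that $v>-\infty$. The scenarios of the certificate in Theorem 3.1(i) prescribe pairwise disjoint sets of coordinates, so they are all induced by one $\omega$. By (2.3), $\operatorname{val}(\omega)=v$.

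Conversely, let $l\in D_{i(s)}\cap D_{i(s')}$ for distinct vertices $s,s'$ of a $\Sigma$-tree. Put $W_l:=\{s,s'\}$, and let the other parameter spaces be single points. With $y_t$ as in the proof of Theorem 3.1(ii), define $f_i$ as the maximum of $-1$ and of those functions $\langle y_t,\cdot\rangle$ with $i(t)=i$ for which $t\notin\{s,s'\}$ or $t=\omega_l$. This problem is admissible and has the required pattern and dependence sets. Its robust value is $0$. Every nominal problem omits $s$ or $s'$, and so has value $-1$. □

We return to constraint-wise uncertainty and determine the complexity of the criterion. The proof uses the classical connection between alternating trails and matchings (cf. [14]). Its second part is modeled on the hardness of disjoint path problems in bidirected graphs (cf. [7]).

**Theorem 4.3.** (i) *The existence of a lasso can be decided by $m+1$ perfect matching tests in graphs with $2n+4$ vertices, and hence in polynomial time.*

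(ii) *For each fixed $k\ge2$, deciding whether $h_i(\Sigma)\le k$ for all $i$ is coNP-complete, even if every entry of $\Sigma$ contains at most one sign.*

*Proof.* (i) Say that $(j,\varepsilon)$ *belongs to row* $i$ if $\varepsilon\in\sigma_{ij}$. For each row $u$, let $G_u$ have the $2n$ vertices $(j,\varepsilon)$ and four further vertices $a,b_1,b_2,b_3$. Its edges are:

- the edges joining $(j,+)$ to $(j,-)$, which form a matching $M$;
- an edge between $(j,\varepsilon)$ and $(j',\varepsilon')$, $j\ne j'$, whenever both belong to a common row;
- edges from $a$ to all vertices belonging to row $0$, and from each $b_l$ to all vertices belonging to row $u$;
- the edge $ab_1$ if $u=0$.

We claim that $\Sigma$ contains a lasso if and only if some $G_u$ has a perfect matching.

Take a lasso with $i_r=i_q=u$ and $q<r$. Match $(j_t,-\varepsilon_t)$ with $(j_{t+1},\varepsilon_{t+1})$ for $1\le t<r$, $t\ne q$. Match $b_2$ with $(j_{q+1},\varepsilon_{q+1})$ and $b_3$ with $(j_r,-\varepsilon_r)$. If $q\ge1$, match $a$ with $(j_1,\varepsilon_1)$ and $b_1$ with $(j_q,-\varepsilon_q)$. If $q=0$, use the edge $ab_1$. The edges of $M$ for the unused columns complete a perfect matching.

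Conversely, let $M'$ be a perfect matching of $G_u$. In the symmetric difference of $M$ and $M'$, the four additional vertices have degree one, and all others have degree zero or two. So there are two disjoint alternating paths, one from $a$ to some $b_l$ and one between the other two vertices $b_{l'}$. Their $M$-edges give distinct columns, and their $M'$-edges give rows. We obtain a trail from $0$ to $u$ and a trail from $u$ to $u$ with no common column. The second has positive length, because $b_1,b_2,b_3$ are pairwise nonadjacent. Their concatenation, stopped at the first repeated row, is a lasso. This proves the claim, and perfect matchings can be found in polynomial time [12].

(ii) A $\Sigma$-tree has at most $n+1$ vertices, so the problem is in coNP. We reduce from the following NP-complete problem [13]: given a loopless digraph and distinct vertices $p_1,q_1,p_2,q_2$, decide whether there are vertex-disjoint directed paths from $p_1$ to $q_1$ and from $p_2$ to $q_2$.

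Take one column for each vertex of the digraph and $k-1$ extra columns. The nonempty entries are as follows.

- Row $0$ has $+$ at $p_1$, $-$ at $q_2$, and $+$ in the extra columns.
- Row $1$ has $-$ at $q_1$, $+$ at $p_2$, and $-$ in the extra columns.
- Each arc has its own row, with $-$ at its tail and $+$ at its head.

If the two directed paths exist, then the first path, the reverse of the second, and the extra columns give $k+1$ trails from row $0$ to row $1$ without common columns. Joining them at their initial vertex gives a $\Sigma$-tree with $k+1$ vertices of label $1$.

Conversely, let a label $i$ occur at least $k+1$ times in a $\Sigma$-tree. Each entry has at most one sign, so the degrees of the vertices with a given label sum to at most the number of nonempty entries of that row. Hence $i\in\{0,1\}$, and the vertices with label $i$ are exactly $k+1$ leaves. Every vertex of degree at least three has label $1-i$, and these degrees sum to at most $k+1$. The number of leaves equals
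$$2+\sum_{\deg s\ge3}(\deg s-2).$$
Since $k+1\ge3$, there is exactly one vertex of degree at least three, and its degree is $k+1$. All remaining vertices are labeled by arcs.

We thus have $k+1$ trails from row $0$ to row $1$ without common columns, one starting in each nonempty column of row $0$. By (4.1), the trail starting in $p_1$ follows arcs forward and can enter row $1$ only through $q_1$. The trail starting in $q_2$ follows arcs backward and can enter row $1$ only through $p_2$. These give the required directed paths. □

**Example 4.1.** Minimize $-x_1$ subject to $x_1+\xi x_2\le0$ for $\xi\in\{-1,1\}$. The origin is optimal, and all hypotheses of [24, Theorem 4.2] hold. However, $(-1,0)+\lambda(1,\xi)\ne0$ for all $\lambda\ge0$ and $\xi=\pm1$, so the one-scenario rule stated there fails. The lasso goes from row $0$ through column $1$ to row $1$, and returns to row $1$ through $\sigma_{12}=\{+,-\}$.

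**Example 4.2.** The set
$$D:=\{x\in\mathbb R^3\mid x_1+x_2>2\}\cup\{x\in\mathbb R^3\mid x_1+x_2=2,\ x_1\in\mathbb Z\}$$
is nearly convex but not convex. Let $f_0(x):=x_3$ and $U_1=U_2=U_3:=\{1,2\}$. Define
$$f_1(x,\xi):=\xi(x_1-1)+1-x_3,\qquad f_2(x,\xi):=\xi(x_2-1)+1-x_3,$$
and let $f_3(x,\xi):=-\xi\sqrt{x_1+x_2-2}$ on $D$, with $f_3=\infty$ elsewhere. The problem is admissible with $x^\circ=(2,2,5)$. It has the pattern with rows
$$(\emptyset,\emptyset,+),\qquad(+,\emptyset,-),\qquad(\emptyset,+,-),\qquad(-,-,\emptyset),$$
so Corollary 4.1 applies with $\alpha_j=1/2$. The point $\bar x=(1,1,1)$ lies on the boundary of $D$, and $\partial_xf_3(\bar x,\xi)=\emptyset$. Condition (4.2) holds with $\xi_i=1$, $\lambda_1=\lambda_2=1/2$ and $\lambda_3=0$, since $-\tfrac12(1,1,0)\in N(\bar x;D)$ and
$$(0,0,1)+\tfrac12(1,0,-1)+\tfrac12(0,1,-1)-\tfrac12(1,1,0)=0.$$
Hence $\bar x$ is optimal.

For this pattern, the inequalities $w_1,w_2,w_3\le1$ force $\alpha_3\ge1/2$. Now take two copies of the constraints in separate variables, and minimize the sum of the two objectives. Corollary 4.1 no longer applies, but the pattern has no cycle and therefore no lasso. Thus Theorem 4.1 covers strictly more patterns than Corollary 4.1.

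## 5. THE ROLE OF NEAR CONVEXITY

We finally determine the scenario numbers when only the pattern is assumed. Call a row *reachable* if a path leads to it from row $0$; row $0$ itself is reachable. Put
$$H_i(\Sigma):=\begin{cases}0&\text{if row }i\text{ is not reachable},\\1&\text{if it is reachable and lies on no cycle},\\\infty&\text{if it is reachable and lies on a cycle}.\end{cases}$$

**Lemma 5.1.** *Let (RP) have pattern $\Sigma$, let $u$ be a row, and let $p,q\in\mathbb R^n$. There are a point $z$ and a set $R\ni u$ of rows, each joined to $u$ by a path, such that for all scenarios*
$$f_i(z,\xi)\le f_i(p,\xi)\quad(i\in R),\qquad f_i(z,\xi)\le f_i(q,\xi)\quad(i\notin R).$$
*If $u$ lies on no cycle, then also $f_u(z,\xi)\le f_u(q,\xi)$.*

*Proof.* Choose signs $\varepsilon_j$ with $\varepsilon_j(q_j-p_j)\ge0$. Form a digraph on the rows and columns, with an arc $i\to j$ if $\varepsilon_j\in\sigma_{ij}$ and an arc $j\to i$ if $-\varepsilon_j\in\sigma_{ij}$. Its simple directed paths between rows and its simple directed cycles are paths and cycles in the sense of Definition 4.1. Let $R$ and $Q$ be the sets of rows and columns that can be reached from $u$ in this digraph. Put $z_j:=p_j$ for $j\in Q$, and $z_j:=q_j$ otherwise.

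If $i\in R$ and $j\notin Q$, then $\varepsilon_j\notin\sigma_{ij}$. Hence passing from $p$ to $z$ does not increase $f_i$. If row $i$ receives no arc from $Q$, then $-\varepsilon_j\notin\sigma_{ij}$ for all $j\in Q$, and passing from $q$ to $z$ does not increase $f_i$. This applies to every $i\notin R$. It also applies to $u$ if $u$ lies on no cycle. □

**Theorem 5.1.** *Let (RP) be a feasible problem with pattern $\Sigma$ and finite uncertainty sets, with no convexity assumption. Then some selection satisfies $\operatorname{val}(V)=v$ and $|V_i|\le H_i(\Sigma)$ for all $i$. None of these bounds can be replaced by a smaller integer, even for problems that satisfy (H2) and in which each $f_i(\cdot,\xi)$ is the minimum of at most two affine functions.*

*Proof.* First delete all unreachable constraints. Let $p$ be feasible for the resulting problem and $q$ feasible for (RP). Lemma 5.1 with $u=0$ gives a point $z$ that is feasible for (RP) and satisfies $F(z)\le F(p)$. Hence the deletion does not change the value.

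Next, let $u$ be a reachable row on no cycle. If its current scenario set has at least two elements, split it into two nonempty parts, and let $v'$ and $v''$ be the values of the two resulting problems. Take a real number $\gamma>\max\{v',v''\}$, and feasible points $p$ and $q$ of these problems with costs below $\gamma$. At the point $z$ of Lemma 5.1, each $f_i(\cdot,\xi)$ is at most the larger of its values at $p$ and $q$, and each $f_u(\cdot,\xi)$ is at most the smaller. Thus $z$ is feasible for the unsplit problem and has cost below $\gamma$. It follows that $\max\{v',v''\}=v$. Repeating this step leaves one scenario in each such row, which proves the bounds.

If row $i$ is reachable, a path to it defines a $\Sigma$-tree. By Theorem 3.1(ii), at least one scenario of $f_i$ may be needed.

Suppose in addition that $i$ lies on a cycle $\Gamma$. Follow a path from $0$ to $i$ until it first meets a row or a column of $\Gamma$, and then go around $\Gamma$ repeatedly. If the first meeting is at a column, orient $\Gamma$ so that this column has the same sign as on the path. This is possible because reversing a cycle reverses its signs. We obtain a sequence $i_0=0,j_1,i_1,\dots,j_r,i_r$ that satisfies (4.1) and contains row $i$ as often as we wish. Columns may now repeat, but $\varepsilon_t$ depends only on $j_t$.

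Put $b_t(x):=\varepsilon_tx_{j_t}+t$ for $1\le t\le r$, and define
$$\varphi_0:=\tfrac14+b_1,\qquad\varphi_t:=\tfrac14+\min\{-b_t,b_{t+1}\}\quad(0<t<r),\qquad\varphi_r:=\tfrac14-b_r.$$
Make $\varphi_t$ a scenario of row $i_t$, and give every row the constant $-1$ as a further scenario. By (4.1), this problem has pattern $\Sigma$. It satisfies (H2) with $x^\circ=0$.

Given $x$, let $t$ be the first index with $b_{t+1}(x)\ge0$, or $t=r$ if there is none. Then $\varphi_t(x)\ge1/4$. If $x$ is feasible, this scenario must belong to the objective, so $v\ge1/4$.

On the other hand, fix $t$ and choose $x$ with $\varepsilon_\tau x_{j_\tau}=-t-1/2$ for all $\tau$. Then $\varphi_\tau(x)\le-1/4$ for every $\tau\ne t$. Hence any selection that omits $\varphi_t$ has value at most $-1/4$. All scenarios $\varphi_t$ are therefore indispensable, and arbitrarily many of them belong to row $i$. □

Thus a reachable cycle forces unboundedly many scenarios in general nonconvex problems, whereas in admissible nearly convex problems only a lasso can force a second scenario.

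## 6. CONCLUSIONS

Under (H1) and (H2), the trees of a monotonicity pattern describe exactly how many scenarios are needed to reproduce the robust value and to certify optimality. For constraint-wise uncertainty, one scenario per function always suffices precisely when the pattern has no lasso, and this can be checked in polynomial time.

These statements concern the class of all problems with a given pattern of weak monotonicity. An individual problem may need fewer scenarios, for instance because of concavity. We have not determined the corresponding numbers for strictly monotone data or for convex problems with integer variables.
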